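# THE COST OF THE QUERY MASK: A LOGARITHMIC DEPTH THRESHOLD FOR POLYNOMIAL IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of in-context regression differ on whether the query may serve as an attention source. The choice affects one summand among $n+1$. Can it change what a narrow network learns? We answer this for bilinear Transformers and random polynomials of degree $p\ge3$ in $d$ Gaussian variables. With the query masked, linear width requires $\Omega(d^{p/2-1})$ blocks. With the mask removed and nothing else changed, $\Theta(\log d)$ blocks are necessary and sufficient at the optimal context length $\Theta(d^p)$. The network recognizes the query by its zero label and broadcasts it, and the context tokens then compute the prediction. The matching lower bound hides the query among many zero-label examples while preserving the risk exactly. It allows arbitrary weights under any fixed positive label noise, and weights up to $\exp(\sqrt d)$ without noise.

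## 1 INTRODUCTION

Anonymous (2027) showed that three bilinear Transformer blocks of width $2d+5$ learn quadratic functions in context, while two blocks need width $\Theta(d^2)$. Their model has two access rules: feed-forward maps cannot touch the label, and no token can attend to the query. They determine what the first rule costs, namely one block. We ask what the second rule costs.

This rule looks like a matter of convention. Ahn et al. (2023) impose it, and Zhang et al. (2024) do not. Removing it adds one term to an average over a long context. The model has no positional encoding, so nothing marks that term except the placeholder zero in its label coordinate.

The rule nevertheless decides where computation can happen. Under the mask, every multiplication involving the query takes place in the query token. Without the mask, all context tokens can work on the query, provided that the network can find it. We show that finding it takes logarithmic depth, and that no other use of the extra attention source helps a narrow network sooner.

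**Our contributions.**

- **An exponential separation between the two conventions.** For every degree $p\ge3$, removing the mask lowers the depth needed at linear width from polynomial to logarithmic (Theorem 3.1 and Corollary 3.2).
- **Matching lower bounds for unmasked networks.** Below logarithmic depth, width $d^{p/2-o(1)}$ remains necessary. With noise, the optimal depth at linear width is $\Theta(\log n)$ over a wide range of context lengths $n$, so longer contexts require deeper networks (Section 4).
- **Consequences for shallow networks.** The width exponent $p/2$ is exact for even $p$. With noise, the quadratic two-to-three-block threshold holds under both conventions (Section 6).

### 1.1 Related work

**The closest depth–width results.** The architecture is due to Sun et al. (2026), whose narrow networks cycle through groups of features. At linear width, one cycle takes polynomially many blocks. Anonymous (2027) reaches constant depth for quadratics, and we use the degree-$p$ version of their kernel estimator. Their lower bound uses the fact that context states do not depend on the query, which fails without the mask.

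**Masks and marked queries.** Ding et al. (2024) compare causal and bidirectional attention among the examples in linear regression. Arora et al. (2024) relate the memory needed for recall to input order through set disjointness. Constructions often mark the query in the input (Bai et al., 2023), and copying the query to every token is a known step (for example, arXiv:2612.17155). Our question is the cost of an unmarked query.

**Techniques.** Our masked bound is a standard pseudo-dimension argument, in the spirit of Maiorov & Ratsaby (1999), and serves as the baseline. Moment matching by quadrature is classical, and Diakonikolas et al. (2017) use it for statistical-query lower bounds. Sanford et al. (2023) apply set disjointness to attention. Our noiseless proof adapts the information and cut-and-paste argument of Bar-Yossef et al. (2004). The new step is to find a disjointness structure in ordinary Gaussian prompts.

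## 2 PROBLEM SETUP

### 2.1 Polynomial task distribution

Fix a degree $p\ge2$ and a noise level $\sigma\ge0$. Let $\gamma=\mathcal N(0,I_d)$, and let $\phi(x)$ list the $N=\binom{d+p}{p}$ monomials of degree at most $p$. Put $V=\mathbb E_\gamma\|\phi\|^2$ and $\psi=\phi/\sqrt V$. Draw independently
$$\theta\sim\mathcal N(0,I_N),\qquad x_0,\dots,x_n\sim\gamma,\qquad \xi_i\sim\mathcal N(0,1).$$
The task is $f=\theta^\top\psi$, the query is $q=x_0$, and the labels are $y_i=f(x_i)+\sigma\xi_i$ for $i\ge1$. The case $p=2$, $\sigma=0$ is that of Anonymous (2027), since the attention weights can absorb the factor $\sqrt V$.

Constants $c,C>0$ may depend on $p$, $\sigma$ and the target risk. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. We use Gaussian hypercontractivity in the following form: on polynomials of fixed degree, the Gaussian $L^r$ norms with $1\le r<\infty$ are equivalent, with dimension-free constants.

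Let $\Gamma(x,x')=\psi(x)^\top\psi(x')$ be the task covariance. Appendix A proves
$$\|\Gamma(x,x')-\varrho^p\|_2\le Cd^{-1/2},\qquad \iint\Gamma^2\,d\gamma\,d\gamma\le \frac CN,\qquad \mathbb E_\gamma\|\Pi\psi\|^2\le C\sqrt{\frac{\operatorname{rank}\Pi}{N}}.\tag{1}$$
Here $x,x'$ are jointly Gaussian with marginals $\gamma$ and cross-covariance $\varrho I$, and $\Pi$ is any orthogonal projection.

### 2.2 Masked and unmasked bilinear Transformers

Token $i$ starts as $z_i=(1,x_i,0,\dots,0,y_i)\in\mathbb R^{w+1}$, with $y_0=0$. Block $\ell$ applies two updates in order:
$$z_i\leftarrow z_i+(W_{0,\ell}z_i)\odot(W_{1,\ell}z_i),$$
$$z_i\leftarrow z_i+P_\ell S_\ell Q_\ell z_i,\qquad S_\ell=\frac1n\sum_{j\in\mathcal S}z_jz_j^\top .$$
The matrices $W_{0,\ell},W_{1,\ell}$ have zero label row and column. The network is **masked** if $\mathcal S=\{1,\dots,n\}$ and **unmasked** if $\mathcal S=\{0,\dots,n\}$. Its prediction $\widehat f$ is minus the query's label coordinate after $L$ blocks. Weights may depend on $(d,w,L,n)$.

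Call $T=(S_1,\dots,S_L)$ the *transcript*. Three facts follow from the updates.

1. The prediction is a polynomial of degree at most $D:=6^L$ in the prompt entries.
2. Given $T$, each token evolves separately. Hence $\widehat f=g_T(q)$, where $g_T(x)$ is a polynomial of degree at most $2^L$ in $T$.
3. In the unmasked model, $T$ is a symmetric function of all $n+1$ tokens.

### 2.3 Relative risk and depth complexity

The relative risk is $\mathcal R=\mathbb E(\widehat f-f(q))^2$, which equals one for the zero predictor. Let $L^\star_{\rm masked}$ and $L^\star_{\rm unmasked}$ be the least block counts that achieve $\mathcal R\le\varepsilon$ at given $d,w,n$.

The labels reveal nothing about the component of $\theta$ orthogonal to $\psi(x_1),\dots,\psi(x_n)$. By (1), every predictor has $\mathcal R\ge1-C\sqrt{n/N}$. Thus
$$\mathcal R\le\varepsilon<1\quad\text{implies}\quad n\ge cN.\tag{2}$$

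## 3 THE LOGARITHMIC DEPTH THRESHOLD

**Theorem 3.1 (Cost of the query mask).** *Fix $p\ge2$, $\sigma\ge0$ and $\varepsilon\in(0,1)$.*

1. *Every masked network with $\mathcal R\le\varepsilon$ satisfies $w^2L^2\ge cN$.*
2. *If $\sigma>0$, every unmasked network with $\mathcal R\le\varepsilon$ satisfies*
$$w^2L^2\ge c\min\{N,\ n/6^L\}.$$
3. *Let $\sigma=0$ and fix $\delta\in(0,1)$. For all large $d$, every unmasked network with $\mathcal R\le\varepsilon$ and weights of absolute value at most $H$, where $H\ge2$, satisfies*
$$w^2\,6^{3L}\log(Hn)\ge N^{1-\delta}.$$
4. *For all $d,n$, some unmasked network of width $2d+C$ and depth at most $C\log(2nd)$ has $\mathcal R\le CN/n$. Its weights are bounded by $(2nd)^C$.*

**Corollary 3.2 (Depth at linear width).** *Fix $p\ge3$ and $\alpha>p$. Let $3d\le w\le\alpha d$ and $CN\le n\le d^{\alpha}$. If $\sigma=0$, restrict unmasked networks to weights bounded by $\exp(\sqrt d)$. As $d\to\infty$,*
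$$L^\star_{\rm masked}=\Omega(d^{p/2-1}),\qquad L^\star_{\rm unmasked}=\Theta(\log d).$$
*If $\sigma>0$, then $L^\star_{\rm unmasked}=\Theta(\log n)$ throughout $CN\le n\le\exp(d^{p/2-1})$.*

*Proof.* Parts 1 and 4 give the masked bound and the upper bounds. Part 2 gives either $L\ge cd^{p/2-1}\ge c\log n$ or $L^26^L\ge cn/d^2\ge cn^{1/3}$. Part 3 with $\delta=1/12$ gives $6^{3L}\ge cd^{1/4}$. □

### 3.1 How the context computes for the query

The kernel estimator needs only three scalars from each pair of inputs: $x_i^\top q$, $\|x_i\|^2$ and $\|q\|^2$. Once token $i$ has them, it evaluates its own term in a constant number of registers, whatever the fixed degree $p$. Attention then averages the terms. Neither a token nor a moment matrix ever holds all $\Theta(d^p)$ coefficients.

*Remark 3.3.* If one input coordinate marked the query, the construction in Section 5 would have constant depth. The logarithm is therefore entirely the cost of locating the query.

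## 4 WHY LOGARITHMIC DEPTH IS NECESSARY

Counting label-dependent measurements does not suffice once the context can see the query. Indeed, if $\psi(q)=\sum_{i\ge1}\beta_i\psi(x_i)$ and $\sigma=0$, the single scalar $\sum_i\beta_iy_i$ is the answer. We instead show that a shallow network must treat many tokens as possible queries.

### 4.1 What one query function can approximate

For $B\ge1$, let $\bar g$ denote $g$ clipped to $[-B,B]$. We use two standard results.

- A function family that is polynomial of degree at most $\Delta$ in $m$ real parameters has pseudo-dimension at most $2m\log_2(12\Delta)$ (Anthony & Bartlett, 1999, Theorem 8.3).
- If a family has pseudo-dimension at most $v$, where $v\ge1$, its clipped version has $L^2(\mu)$ covering numbers at most $(CB/\tau)^{2v}$ at radius $\tau\le B$, for every probability measure $\mu$ (Haussler, 1995). By Dudley's entropy bound, a centered process with sub-Gaussian increments of scale $s\|\bar g-\bar g'\|_{L^2(\mu)}$ then has expected supremum at most $CsB\sqrt v$.

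For the family $\{g_T\}$, with $T$ unrestricted, we may thus take $v=Cw^2L^2$.

**Lemma 4.1 (Approximation of a random task).** *Fix a family of pseudo-dimension at most $v$ and a probability measure $\mu$ with finite moments. Put $\kappa^2=\iint\Gamma^2d\mu\,d\mu$. Then*
$$\mathbb E_\theta\sup_g\int\bar gf\,d\mu\le CB(v\kappa^2)^{1/4}.$$

*Proof.* The squared eigenvalues of the covariance operator of $f$ on $L^2(\mu)$ sum to $\kappa^2$. Split $f$ along eigenvalues above $s$ and eigenvalues at most $s$. The first part has expected squared norm at most $\kappa^2/s$, so it contributes at most $B\kappa/\sqrt s$. The second contributes at most $CB\sqrt{sv}$ by Dudley's bound. Take $s=\kappa/\sqrt v$. □

Define the truncated loss $\ell_g=\mathbf 1\{|f|\le B\}(\bar g-f)^2$. Checking the cases $|f|\le B$ and $|f|>B$ gives
$$(g-f)^2\ \ge\ \ell_g\ \ge\ f^2-2\bar gf-3f^4/B^2.\tag{3}$$

*Proof of part 1.* Under the mask, $(T,f)$ is independent of $q$. By (1), (3) and Lemma 4.1,
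$$\mathcal R\ge\mathbb E\inf_g\int\ell_g\,d\gamma\ge1-C/B^2-CB(v/N)^{1/4}.$$
Choose $B$ with $C/B^2\le(1-\varepsilon)/2$. Then $v\ge cN$. □

### 4.2 Hiding the query among noisy labels

**Lemma 4.2 (Moment-preserving rotation).** *Let $u,u'$ be independent standard Gaussian vectors, and put $u_t=u\cos t+u'\sin t$. Let $t_0$ be any random angle, possibly depending on $u,u'$. Let $J$ be independently uniform on $\{0,\dots,M-1\}$. Then $u_{t_0+2\pi J/M}$ has the standard Gaussian moments of all degrees below $M$.*

*Proof.* If $h$ is a polynomial of degree below $M$, then $h(u_t)$ is a trigonometric polynomial of degree below $M$. Its average over any $M$ equally spaced angles equals its average over the circle. Each fixed-angle $u_t$ is standard Gaussian. □

*Proof of part 2.* Condition on $f$ and $X=(x_0,\dots,x_n)$. For each $i=0,\dots,n$ independently, apply Lemma 4.2 to a scalar pair $(u_i,u_i')$ with $M=2D+1$. Choose $t_0$ to solve $f(x_i)+\sigma u_{i,t_0}=0$ whenever a solution exists. Use the rotated variable as the noise, and call the resulting label $\widetilde y_i$.

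Let $I_i$ indicate that $J_i=0$ and $u_i^2+u_i'^2\ge B^2/\sigma^2$. These indicators are independent of each other and of $(X,f)$, with mean
$$\lambda=e^{-B^2/(2\sigma^2)}/M.$$
If $I_i=1$ and $|f(x_i)|\le B$, then $\widetilde y_i=0$.

Let $\widetilde T$ be the transcript of $(x_i,\widetilde y_i)_{i=0}^n$, and let $\widetilde T^j$ be the transcript after label $j$ is set to zero. The squared error has degree at most $2D$ in the noise variables. Moment matching and symmetry therefore give, for every $j$,
$$\mathcal R=\mathbb E\big(g_{\widetilde T^j}(x_j)-f(x_j)\big)^2 .$$
This squared error is independent of $I_j$. Moreover, $\widetilde T^j=\widetilde T$ whenever $I_j=1$ and $|f(x_j)|\le B$. Hence $\lambda\mathcal R\ge\mathbb E[I_j\ell_{g_{\widetilde T}}(x_j)]$. The same function $g_{\widetilde T}$ now appears for every $j$, so averaging gives
$$\mathcal R\ge\mathbb E\inf_g\frac1{\lambda(n+1)}\sum_{j=0}^nI_j\ell_g(x_j).$$

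The loss is $4B$-Lipschitz in $\bar g$. Conditional on $(X,f)$, symmetrization and Dudley's bound on the selected points give
$$\mathbb E\sup_g\sum_j(\lambda-I_j)\ell_g(x_j)\le CB^2\sqrt v\;\mathbb E\Big(\sum_jI_j\Big)^{1/2}\le CB^2\sqrt{v\lambda(n+1)}.$$
Finally apply (3) and Lemma 4.1 to the empirical measure of $X$. For this measure, (1) gives $\mathbb E\kappa^2\le C/N+C/n$. We obtain
$$\mathcal R\ge1-\frac C{B^2}-CB\Big(\frac vN+\frac vn\Big)^{1/4}-CB^2\sqrt{\frac v{\lambda n}}.\tag{4}$$
Fixing $B$ as before yields $v\ge c\min\{N,n/D\}$. □

### 4.3 Hiding the query among noiseless labels

Without noise, we create zero labels by moving inputs onto the zero set of $f$. The query is then the only token whose label is wrong, so it is no longer exchangeable with the other zero-label tokens. A communication argument replaces exchangeability. It uses the next lemma, which is proved in Appendix B.

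**Lemma 4.3 (Sampling the zero set).** *For large $d$ there are sets $\mathcal F_d$ of tasks with probability $1-o(1)$, and probability measures $\nu_f$ on $\{x:f(x)=0\}$ for $f\in\mathcal F_d$, with the following properties.*

*(a) For every $M\ge1$, some mixture $\lambda\nu_f+(1-\lambda)\nu'_{f,M}$ with $\lambda=c/(M\log d)$ has the same moments as $\gamma$ in degrees below $M$.*

*(b) Fix $\delta'>0$ and let $b,k\le N^{1-\delta'}$. Draw $f$ conditioned on $\mathcal F_d$, and then a list $A$ of at most $2k$ independent points from $\nu_f$. Let $U$ be any jointly distributed variable with at most $2^b$ values. Given $(f,A,U)$, draw $a\sim\nu_f$ and $q\sim\gamma$ independently. The law of $(A,U,a,q,f(q))$ is within total variation $o(1)$ of*
$$\operatorname{Law}(A,U)\otimes\gamma\otimes\gamma\otimes\mathcal N(0,1).$$

*Proof of part 3.* Suppose that $\mathcal R\le\varepsilon$ and $w^2D^3\log(Hn)<N^{1-\delta}$ along a sequence $d\to\infty$. By (2), $n\ge cN$. Set $k=\lceil N^{1-\delta/2}/D\rceil$.

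**Splitting the prompt.** For fixed $f$, the squared error has degree at most $2pD$ in each context input. For $f\in\mathcal F_d$, draw these inputs from the mixture in Lemma 4.3(a) with $M=2pD+1$. This leaves $\mathcal R$ unchanged.

Since $\lambda n/k\to\infty$, at least $k-1$ inputs come from the component $\nu_f$ with probability $1-o(1)$. Condition on this event and on $\mathcal F_d$. Give Alice $k$ zero-label tokens: the query in slot 1, followed by the first $k-1$ inputs from $\nu_f$. Give Bob the other tokens. Given $f$, Alice's slots are independent of each other and of Bob's list.

**Simulating the network.** In each block, the players exchange their contributions to $S_\ell$, clipped and rounded. They then update their own tokens using the sum.

Before conditioning, all prompt entries have second moment at most one. They are therefore all bounded by $n^2$ with probability $1-o(1)$. A block turns an entry bound $s\ge1$ into at most $(CwH)^9s^6$. On this event, all states and moments are bounded by some $H_*=(Hn)^{CD}$. Each update is $H_*^C$-Lipschitz in the maximum norm on the region where entries are at most $2H_*$.

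Consequently, $CL\log H_*$ bits per entry reproduce the prediction to within $1/d$. The exchanged string $U$ has length
$$b\le Cw^2L^2D\log(Hn)\le CN^{1-\delta}/D=o(k).$$
The simulated prediction is a function of $(U,q)$, and the protocol is symmetric in Alice's slots.

**Cut and paste.** Given $f$, draw $2k$ independent points $(a_j^0,a_j^1)_{j\le k}$ from $\nu_f$. Let $A$ list all of them except $a_1^0$, and write $x'=a_1^1$. Generate Alice's slot $j\ge2$ as $a_j^{s_j}$, with independent uniform bits $s_j$. This gives her slots the required law.

For a point $x$ and a law $\Lambda$ on $\mathcal F_d$, let $\mathsf U(x,\Lambda)$ be the law of $U$ in the following experiment, with $A$ held fixed. Alice puts $x$ in slot 1 and draws her bits. Independently, Bob draws a task from $\Lambda$ and then his list for that task.

The inputs that produce a given message string form a product set. Its probability under $\mathsf U(x,\Lambda)$ therefore factors into a function of $x$ and a function of $\Lambda$. For the Hellinger distance $\mathsf h$, this implies
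$$\mathsf h\big(\mathsf U(x,\Lambda),\mathsf U(x',\Lambda')\big)=\mathsf h\big(\mathsf U(x,\Lambda'),\mathsf U(x',\Lambda)\big).\tag{5}$$

Consider three conditional laws of $f$:

- $\Lambda_*$, given $A$;
- $\Lambda_0$, given $A$ and $a_1^0=x$;
- $\Lambda_1$, given $A$, $q=x$ and $f(q)=u$.

Write $\approx$ for Hellinger distance $o(1)$ on average over $(A,x,u)\sim\operatorname{Law}(A)\otimes\gamma\otimes\mathcal N(0,1)$. By Lemma 4.3(b), we may instead average over $(A,q,f(q))$, or over $(A,a_1^0)$ when $u$ is absent, at a cost of $o(1)$.

First put $x'$ in slot 1. The resulting string does not use $a_1^0$ or $q$, so Lemma 4.3(b) applies to it and gives
$$\mathsf U(x',\Lambda_0)\approx\mathsf U(x',\Lambda_*)\approx\mathsf U(x',\Lambda_1).\tag{6}$$
Next fill slot 1 with $a_1^{s_1}$ for another uniform bit $s_1$. The $k$ bits are independent given all $2k$ points, so their conditional mutual informations with $U$ sum to at most $b$. By symmetry, each is at most $b/k=o(1)$. Pinsker's inequality gives
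$$\mathsf U(x,\Lambda_0)\approx\mathsf U(x',\Lambda_0).\tag{7}$$
By (6) and (7), $\mathsf U(x,\Lambda_0)\approx\mathsf U(x',\Lambda_1)$. Applying (5) and then (6),
$$\mathsf U(x,\Lambda_1)\approx\mathsf U(x',\Lambda_0)\approx\mathsf U(x',\Lambda_*).$$

The left side is the conditional law of $U$ in the actual experiment. The right side depends only on $A$. Thus $(U,q,f(q))$ is within total variation $o(1)$ of an independent triple whose last entry is a standard normal $\xi$. For each fixed $B$,
$$\mathcal R\ge\mathbb E\min\{(\widehat f-f(q))^2,B\}-o(1)\ge\inf_{t\in\mathbb R}\mathbb E\min\{(t-\xi)^2,B\}-o(1).$$
The infimum is attained at $t=0$ and tends to one as $B\to\infty$. This contradicts $\mathcal R\le\varepsilon$. □

## 5 COMPUTING POLYNOMIAL PREDICTIONS WITH LINEAR WIDTH

### 5.1 Locating the query

We need a polynomial that equals one at a zero label and is tiny at the context labels. A high-degree polynomial in $y$ can be enormous on rare labels, and such labels count toward the risk. We therefore first damp $y$ using the input norm.

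**Lemma 5.1 (Query indicator).** *Fix $r\ge1$. For every $\tau\in(0,1/2)$ there is a polynomial $\chi(y,\rho)$ such that*
$$\chi(0,\rho)=1\ \text{ for all }\rho,\qquad \|\chi(y_1,\|x_1\|^2)\|_r\le\tau .$$
*It is computed by $O(\log(d/\tau))$ feed-forward maps with bounded weights on $O(1)$ feature coordinates.*

*Proof.* For $a>0$, $J=2^j$ and $t\ge0$, define
$$s_0=\frac t{aJ^2},\qquad s_{i+1}=4s_i(1-s_i),\qquad E_{a,J}(t)=\prod_{i<j}(1-s_i).$$
This is the normalized Fejér kernel, computed by angle doubling. Each step is the simultaneous residual update $s\leftarrow s+s(3-4s)$, $E\leftarrow E-Es$.

Telescoping gives $s_j=(t/a)E_{a,J}(t)$. If $s_0\le1$, then $0\le s_i\le\min\{1,4^is_0\}$ for all $i$. If $s_0>1$, the numbers $c_i=1-2s_i$ satisfy $c_{i+1}=2c_i^2-1$, so $2\le2|c_i|\le(4s_0)^{2^i}$. In that case $|E_{a,J}(t)|$ and $|s_j|$ are both at most $(4s_0)^J$. Therefore $E_{a,J}(0)=1$, $E_{a,J}\ge2/3$ on $[0,a]$, and
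$$|E_{a,J}(t)|\le\min\{1,a/t\}\,\max\{1,4t/(aJ^2)\}^J\qquad(t\ge0).\tag{8}$$

For small $\eta>0$, put $a_1=(d+1)/\eta$ and $a_2=(2/3)^{2p}\eta^3$. Define
$$t=1+\rho,\qquad Y=y^2E_{a_1,J_1}(t)^{2p},\qquad \chi=E_{a_2,J_2}(Y).$$
Then $\chi(0,\rho)=1$.

For a context token, $y^2\le(1+\sigma^2)Zt^p$, where $Z=\|\theta\|^2+\xi_1^2$. By (8) and $\max\{1,s\}\le e^s$,
$$Y\le(1+\sigma^2)a_1^pZ\,e^{8pt/(a_1J_1)}.$$
A second application of (8) gives
$$|\chi|\le\min\{1,a_2/Y\}\,\exp\Big(\frac{4(1+\sigma^2)a_1^p}{a_2J_2}\,Z+\frac{8pJ_2}{a_1J_1}\,t\Big).$$
Choose the least power of two $J_2$ that makes the coefficient of $Z$ at most $1/(8r(N+1))$. Then choose the least power of two $J_1$ that makes the coefficient of $t$ at most $1/(8r(d+1))$. Both are polynomial in $d/\eta$. Since $Z$ and $t-1$ are independent chi-square variables, the exponential factor has bounded $L^{2r}$ norm.

If $t\le a_1$ and $|y|\ge\eta$, then $a_2/Y\le\eta$. The first condition fails with probability at most $\eta$. The second fails with probability at most $\eta\sqrt V$, because $y$ given $x_1$ is Gaussian with variance at least $1/V$. Hölder's inequality now gives
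$$\|\chi\|_r\le C\eta+C(2\eta\sqrt V)^{1/(2r)}.$$
Take $\eta$ to be a sufficiently large fixed power of $\tau/d$. □

### 5.2 Evaluating the kernel at the context tokens

Let $K(x,z)=\sum_{|\beta|\le p}h_\beta(x)h_\beta(z)$, where the $h_\beta$ are the orthonormal Hermite polynomials. By Mehler's formula, $K$ is the sum of the coefficients of $t^0,\dots,t^p$ in
$$(1-t^2)^{-d/2}\exp\Big(\frac{2t\,x^\top z-t^2(\|x\|^2+\|z\|^2)}{2(1-t^2)}\Big).$$
Thus $K$ has degree at most $p$ in $x^\top z$, $\|x\|^2$ and $\|z\|^2$, with coefficients $O(d^{p/2})$.

The estimator $\widehat f_K(z)=n^{-1}\sum_{i\ge1}y_iK(x_i,z)$ is unbiased given $f$. The fourth moments of $y_1$ and of each $h_\beta$ are bounded, so
$$\mathbb E(\widehat f_K(q)-f(q))^2\le\frac1n\sum_{|\beta|\le p}\mathbb E\,y_1^2h_\beta(x_1)^2\le\frac{CN}n.\tag{9}$$

*Proof of part 4.* Use the constant coordinate, the $d$ input coordinates, $d$ coordinates for their squares, and $O(1)$ scalar registers. Write $e_{\mathbf 1}$ for the constant coordinate's basis vector. Attention with $P=e_ue_v^\top$ and $Q=nQ'$ adds
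$$\sum_{j=0}^n(z_j)_v\;z_j^\top Q'z_i$$
to coordinate $u$ of token $i$. Either sublayer becomes the identity when its weights vanish. The network has five stages.

1. Store the squared inputs. Copy each label to a register, using $v=\mathbf 1$ and $Q'=e_{\mathbf 1}e_y^\top/(n+1)$.
2. Compute $\chi_i=\chi(y_i,\|x_i\|^2)$ from Lemma 5.1 with $r=8p$. Write $\widetilde q=\sum_{j=0}^n\chi_jx_j$.
3. Store $s_i=\widetilde q^{\,\top}x_i$, using $v=\chi$ and the projection $Q'$ onto the input coordinates. Then store $\|\widetilde q\|^2=\sum_j\chi_js_j$, using $v=\chi$ and $Q'=e_se_{\mathbf 1}^\top$.
4. Compute $y_iK(x_i,\widetilde q)$ with $O(1)$ feed-forward maps. This is zero at the query.
5. Take that register as $v$, with $u=y$ and $Q'=-e_{\mathbf 1}e_{\mathbf 1}^\top/n$.

The prediction is exactly $\widehat f_K(\widetilde q)$.

Put $\Delta=\|\widetilde q-q\|$. Since $\chi_0=1$, Hölder's inequality gives $\|\Delta\|_{4p}\le Cn\sqrt d\,\tau$. Taylor expansion at $q$ gives
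$$|\widehat f_K(\widetilde q)-\widehat f_K(q)|\le G(\Delta+\Delta^p),$$
where $G$ is the sum of the norms of the derivatives of $\widehat f_K$ at $q$, and $\|G\|_4\le(2d)^C$. Choose $\tau=(2nd)^{-C'}$ with $C'$ large. The difference then has $L^2$ norm at most $1/n$, and (9) gives the risk bound. Stage 2 uses $O(\log(2nd))$ blocks, and the other stages use $O(1)$. □

## 6 WIDTH BELOW THE THRESHOLD

**Corollary 6.1 (Width exponent).** *Let $p$ be even, $CN\le n\le d^{O(1)}$ and $C\le L=o(\log d)$. If $\sigma=0$, assume polynomially bounded weights. In both models, the least width that achieves risk $\varepsilon$ is $d^{p/2+o(1)}$.*

*Proof.* The lower bound follows from Theorem 3.1 and (2). For the upper bound, apply the circuit idea of Anonymous (2027) to tensor powers. Store $x^{\otimes j}$ for $j\le p/2$. Each term of $K$ is a multiple of $\|x\|^{2a}\|q\|^{2a'}(x^\top q)^{j+j'}$ with $j,j'\le p/2$. Use attention with values $y_i\|x_i\|^{2a}x_i^{\otimes j}$ and scores $(x_i^\top q)^{j'}$, and then take the inner product with $\|q\|^{2a'}q^{\otimes j}$. The query's own value is zero, so the mask is irrelevant. This computes $\widehat f_K(q)$ at constant depth and width $O(d^{p/2})$. □

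For quartic tasks, the optimal unmasked width is thus $d^{2+o(1)}$ from a constant depth up to every sublogarithmic depth. It falls to $\Theta(d)$ at depth $C\log d$.

**Corollary 6.2 (The quadratic threshold without the mask).** *Let $p=2$ and $\sigma>0$. Unmasked networks with at most two blocks need width $\Omega(d^2)$ to reach risk $\varepsilon$, at every context length. Three blocks of width $2d+5$ suffice when $n\ge CN$.*

*Proof.* The proof of (4) conditions on $X$, so the function family may depend on $X$. Label protection makes the feature block of $S_1$ a function of $X$. The remaining parameters of $g_T$ are the label column of $S_1$ and the row $e_y^\top P_2S_2$. These are $2w+2$ numbers, and they enter with degree at most three. Thus (4) holds with $v=Cw$, and (2) gives $w\ge cN$.

The three-block circuit of Anonymous (2027, Appendix B) computes $\widehat f_K(q)$ for arbitrary labels. Without the mask, the query contributes only to the two terms that average the constant coordinate. Multiply those terms by $n/(n+1)$ and apply (9). □

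## 7 CONCLUSION

From degree three onward, the query mask changes the depth needed at linear width from logarithmic to polynomial. An unmasked network can distribute the prediction over its context tokens, but it must first tell the query apart from examples whose labels happen to be near zero. That step sets the logarithmic threshold.

Three points remain open. The noiseless unmasked lower bound assumes a bound on the weights, which the other lower bounds do not need. The constants multiplying the logarithm in our upper and lower bounds do not match. Finally, the results concern representable predictors and do not show that training finds the construction.

## A MOMENTS OF THE TASK COVARIANCE

All but $O(d^{p-1})$ monomials are products of $p$ distinct variables. Hence $V=\binom dp+O(d^{p-1})$ and $\mathbb E\Gamma(x,x')=\varrho^p+O(1/d)$. Two summands of $V\Gamma=\sum_\beta x^\beta x'^\beta$ are independent unless they share a variable. There are $O(d^{2p-1})$ such pairs, each with bounded covariance. This proves the first bound in (1).

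Let $\Sigma=\mathbb E_\gamma\psi\psi^\top$. Its $(\beta,\beta')$ entry is $O(1/N)$, and it vanishes unless $\beta+\beta'=2\beta''$ for a multi-index with $|\beta''|\le p$. There are $O(N)$ such pairs. Thus $\iint\Gamma^2d\gamma\,d\gamma=\|\Sigma\|_F^2\le C/N$. The third bound follows from $\operatorname{tr}(\Pi\Sigma)\le\|\Pi\|_F\|\Sigma\|_F$.

## B PROOF OF LEMMA 4.3

### B.1 The zero-set measure

For independent $x,x'\sim\gamma$, put $x_t=x\cos t+x'\sin t$ and $F(t)=f(x_t)$. This trigonometric polynomial has at most $2p$ simple zeros on the circle. For $\eta>0$, define a finite measure by
$$\int h\,d\widetilde\nu_f=\frac1{2\pi}\,\mathbb E_{x,x'}\sum_{t:\,F(t)=0,\ F'(t)\ne0}\frac{h(x_t)}{\max\{|F'(t)|,\eta\}}.$$
Its total mass is $m_f=\mathbb E_{x,x'}\Phi(F)$, where $\Phi(F)$ is the displayed sum with $h=1$, divided by $2\pi$. The functional $\Phi$ is bounded, and it is continuous at every trigonometric polynomial whose zeros are all simple.

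Fix $\eta$, and take two independent circles with the same random $f$. Given the circles, the resulting pair $(F_1,F_2)$ is centered Gaussian. By (1), it converges in law to two independent copies of the stationary Gaussian trigonometric polynomial $F_\infty$ with covariance $\cos^p(s-t)$.

At each $t$, the variables $F_\infty(t)$ and $F_\infty'(t)$ are independent, with variances $1$ and $p$. By Bulinskaya's lemma, the zeros of $F_\infty$ are almost surely simple, and Rice's formula gives (see Azaïs & Wschebor, 2009, for both)
$$\mathbb E\Phi(F_\infty)=(2\pi)^{-1/2}\,\mathbb E\min\{1,\sqrt p\,|\xi|/\eta\},\qquad\xi\sim\mathcal N(0,1).$$
Now $\mathbb Em_f=\mathbb E\Phi(F_1)$ and $\mathbb Em_f^2=\mathbb E\Phi(F_1)\Phi(F_2)$. Hence $m_f$ converges in $L^2$ to the displayed value, which tends to $(2\pi)^{-1/2}$ as $\eta\downarrow0$.

The mass $m_f$ increases as $\eta$ decreases. With $\eta=1/\log d$, there is therefore a sequence $\epsilon_d\to0$ such that
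$$\mathcal F_d=\{f:m_f\ge(1-\epsilon_d)(2\pi)^{-1/2}\}$$
has probability $1-o(1)$. Set $\nu_f=\widetilde\nu_f/m_f$.

To prove (a), apply Lemma 4.2. Select each simple zero $t$ as $t_0$ with probability $\eta/(2p\max\{|F'(t)|,\eta\})$, and use $t_0=0$ with the remaining probability. The event $J=0$ shows that the resulting law dominates $\frac{\pi\eta}{pM}\widetilde\nu_f$. For $f\in\mathcal F_d$, it thus dominates $\frac{c}{M\log d}\nu_f$, which proves (a).

### B.2 A likelihood-ratio bound

Let $m=\lceil N^{1-\delta'/2}\rceil$, so that $b+k=o(m)$. Given $(f,A,U)$, draw $m$ independent copies $\zeta_j=(a_j,q_j,f(q_j))$ of the fresh triple. Let $\mathbb P$ be the law of $(A,\zeta_1,\dots,\zeta_m)$. Let $\mathbb P_0$ make all these coordinates independent standard Gaussians. We claim that some event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)=1-o(1),\qquad \mathbb P(\,\cdot\,\cap\mathcal E)\le e^{o(m)}\,\mathbb P_0.\tag{10}$$

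Let $\boldsymbol\Gamma$ be the Gram matrix of $\psi$ at all the $O(m)$ sampled points. Let $\mathbf u$ have entry $f(q_j)$ at $q_j$ and entry zero at each point drawn from $\nu_f$. For continuous $h\ge0$, changing variables near each simple zero and applying Fatou's lemma gives
$$\int h\,d\widetilde\nu_f\le\liminf_{s\downarrow0}\frac1{2s}\int h\,\mathbf 1\{|f|<s\}\,d\gamma.$$
With independent circles, the same argument applies jointly to all the zero points.

Use a test function with compact support in $\{\det\boldsymbol\Gamma>0\}$, integrate over the unconditioned task, and apply Fatou's lemma again. For fixed points, the task values have law $\mathcal N(0,\boldsymbol\Gamma)$, so the limit is the integral against this Gaussian density evaluated at $\mathbf u$. On $\mathcal F_d$, we have $\nu_f\le\sqrt{2\pi}\,\widetilde\nu_f/(1-\epsilon_d)$. The powers of $2\pi$ cancel, and on $\{\det\boldsymbol\Gamma>0\}$ we obtain
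$$\frac{d\mathbb P}{d\mathbb P_0}\le e^{o(m)}(\det\boldsymbol\Gamma)^{-1/2}\exp\Big(\tfrac12\mathbf u^\top(I-\boldsymbol\Gamma^{-1})\mathbf u\Big).\tag{11}$$

**The exponential factor.** We have $I-\boldsymbol\Gamma^{-1}\preceq\boldsymbol\Gamma-I$. The quadratic form $\mathbf u^\top(\boldsymbol\Gamma-I)\mathbf u$ involves only the block $\boldsymbol\Gamma_q$ of the points $q_j$. By (1),
$$\mathbb E\|\boldsymbol\Gamma_q-I\|_F^2\le C(m/d+m^2/N)=o(m).$$
Under the unconditioned task prior, it follows that
$$\mathbb E|\mathbf u^\top(\boldsymbol\Gamma-I)\mathbf u|\le\mathbb E\|\boldsymbol\Gamma_q-I\|_F\|\boldsymbol\Gamma_q\|_F=o(m).$$
Conditioning on $\mathcal F_d$ preserves this bound. The exponential factor is thus at most $e^{o(m)}$ with probability $1-o(1)$.

**The determinant.** Order the sampled points. Then $\det\boldsymbol\Gamma$ is the product, over points $z$, of
$$1-e(z),\qquad e(z)=1-\Gamma(z,z)+\|\Pi\psi(z)\|^2,$$
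where $\Pi$ projects onto the span of the earlier feature vectors.

Condition on $f$ and the earlier points. The polynomial $e$ has degree at most $2p$. By (1) and hypercontractivity, $\|e\|_{L^r(\gamma)}\le C_rd^{-c_0}$ for each fixed $r$, where $c_0>0$ depends only on $p$ and $\delta'$. For even $r$, part (a) with $M=2pr+1$ gives
$$\int e^r\,d\nu_f\le C_r\,d^{-c_0r}\log d .$$
Take $r$ large. Under either $\gamma$ or $\nu_f$, Markov's inequality gives $|e|\le d^{-c_0/2}$ except with probability $o(1/m)$. By a union bound, $\det\boldsymbol\Gamma\ge e^{-o(m)}$ with probability $1-o(1)$. Together with (11), this proves (10).

### B.3 Independence of a fresh sample

Let $h(A,U,\zeta)$ be any measurable test with values in $[0,1]$. Let $h_0(A,U)$ be its mean when $\zeta$ is replaced by an independent standard Gaussian triple. Fix $\tau>0$, and consider the event that some possible value $t$ of $U$ satisfies
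$$\frac1m\sum_{j=1}^mh(A,t,\zeta_j)>h_0(A,t)+\tau .$$
By Hoeffding's inequality and a union bound, its $\mathbb P_0$-probability is at most $2^be^{-2\tau^2m}$. By (10) and $b=o(m)$, its $\mathbb P$-probability is $o(1)$, uniformly in $h$.

Each $\zeta_j$ has the same joint law with $(A,U)$. Therefore
$$\mathbb Eh(A,U,\zeta_1)-\mathbb Eh_0(A,U)\le\tau+o(1).$$
Take the supremum over $h$ and then let $\tau\downarrow0$. This proves (b). □
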